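# Which Belief Dynamics Are Optimal? A Converse to Explosive Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule assigns an experiment to each belief about a binary state. We ask when it is optimal in some discounted problem where information has value, with bounded payoffs specified separately from the signals. We give an exact summability test on the family of available experiments. If the family passes, as it does when log-likelihood ratios are uniformly bounded, then at every discount factor $\delta\in(0,1)$, every rule is uniquely optimal for some payoffs. If it fails, some rule is optimal at no such $\delta$. For Lipschitz rules with bounded log-likelihood ratios that are informative at the beliefs 0 and 1, the attainable exponents of the value function there are exactly $(1,\alpha_0]\times(1,\alpha_1]$, where the $\alpha_i$ are the explosive convexity exponents of Anderson and Smith (2006). We also find that: (a) one fixed belief process with incomplete learning is optimal at every $\delta$, for suitable analytic primitives; (b) with unrestricted experiments, every number in $(0,1)$ is the critical discount factor of some rule.

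## 1 Introduction

This paper asks what optimality implies about the beliefs of a Bayesian experimenter who discounts the future. Growth theory has answered the parallel question about capital. Any smooth law of motion is optimal for some sufficiently impatient planner (Boldrin and Montrucchio 1986). But patience restricts the dynamics. In a strictly concave model with one stock, a cycle of period three requires a discount factor below $0.382$ (Mitra 1996; Nishimura and Yano 1996).

One expects similar restrictions on learning, and Anderson and Smith (2006) propose two. First, the nonlinear part of the value function has order $x^{\alpha_0}$ near the belief $x=0$, where $\alpha_0<2$ for a patient decision maker. Convexity therefore explodes. Second, learning cannot stall at an interior belief once the discount factor exceeds a bound computed from the belief process.

We determine how far such restrictions can go. Take any rule that picks an experiment at each belief, and look for bounded payoffs that make it optimal and give information positive value. The answer depends on the *spread* of the family of experiments. For each unit interval of log-likelihood ratios, take the largest chance of that interval in any experiment and either state, and add these numbers up. By Proposition 1, if the spread is finite, then every rule is uniquely optimal for some payoffs, however patient the decision maker. If it is infinite, some rule is optimal at no positive discount factor. Uniformly bounded log-likelihood ratios imply finite spread. Uniformly bounded Kullback-Leibler distances do not.

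Explosive convexity at the extremes does survive. Proposition 2 concerns Lipschitz rules with bounded log-likelihood ratios that are informative at 0 and 1. Every rationalization of such a rule is at least as convex there as the Anderson-Smith exponents require. This lower bound cannot be improved for any such rule, since every pair of exponents that it permits is attained. In particular, a rationalization with bounded second derivative exists exactly up to the Anderson-Smith threshold.

The bound for complete learning does not survive, when computed from the optimal belief process. Proposition 3 takes one process that stalls with positive probability and makes it optimal at any given discount factor, with analytic primitives and with payoffs as the only signal. Without finite spread, belief dynamics can reveal impatience: every critical discount factor then occurs (Proposition 4). Proposition 5 extends the spread test to finitely many states.

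Our method is to choose the value function first and read the payoffs off the Bellman equation, as Boldrin and Montrucchio do. If rewards could depend freely on the belief, this would be immediate (Rust 1994). Here they must be linear in it. So we use tangent lines, as in the theory of scoring rules (Savage 1971), and write the value function as a mixture of threshold problems (Schervish 1989). Our necessary condition is a Bayesian relative of the revealed preference inequality of Mitra and Sorger (1999). The spread has the form of the sum of maximal likelihoods in Shtarkov (1987).

Earlier work on learning mostly fixes the payoffs. Easley and Kiefer (1988) study limit beliefs in a general model. McLennan (1984) and Loertscher and McLennan (2012) show that incomplete learning can be optimal, and Kaji, Kandori and Yamamoto (2026) obtain it at every discount factor in Gaussian regression. Rosenberg, Solan and Vieille (2009) bound the total payoff sacrificed to experimentation. Azrieli and Lehrer (2008) solve a static inverse problem for rankings of experiments. We know of no earlier characterization of the families of experiments for which all belief dynamics can be rationalized.

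An example is given in §2 and the model in §3. We prove the spread test in §4 and find the attainable exponents in §5. Applications are in §6, with two constructions deferred to the appendices.

## 2 A Motivational Example

Let $x$ be the chance of the state $H$ rather than $L$, and put $m=2x-1$. Fix $\rho\in(0,1]$. At belief $x$, the decision maker consults a source that reports $+$ or $-$, with

$$f^H(+)=f^L(-)=(1+\rho m)/2 .$$

The surer he is, the more informative is his source. At $x=1/2$ he learns nothing. By Bayes' rule, $m$ moves to

$$m'=m\,\frac{1\pm\rho}{1\pm\rho m^2}\quad\text{with chance}\quad\frac{1\pm\rho m^2}{2}.\tag{1}$$

This bounded martingale never crosses zero. Its steps have size at least $\rho|m|(1-m^2)/2$, so it converges to $0$ or $\pm1$. Learning is therefore incomplete with chance $1-|m_0|$. For $\rho=1/2$ and small $m$, the process approximates the toy example of Anderson and Smith, in which the state variable is multiplied by $3/2$ or $1/2$.

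Could a very patient decision maker choose this? Raising the stakes does not help, since it raises the value of information in proportion. Instead, guess a value function $v$. Let $P_av(y)$ be the expected continuation value when the source meant for belief $a$ is used at belief $y$. The Bellman equation requires the stage payoff of action $a$ to be a line that supports

$$u_a=v-\frac{\delta}{1-\delta}(P_av-v)$$

at $a$. If $v$ is negative entropy, then $P_av-v$ is mutual information, which is concave in the prior. So $u_a$ is strictly convex for every $\delta$, and its tangents will serve. But these payoffs are unbounded, because $v''=1/[x(1-x)]$ is not integrable.

The natural repair is an explosively convex function, $v''=[x(1-x)]^{\gamma-2}$ with $\gamma$ just above 1. We shall see that this works at every $\delta<1$ if $\rho<1$. At $\rho=1$, no bounded payoffs that give information value work at any $\delta>0$.

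## 3 The Model

An *experiment* $P$ is a pair of probability densities $f^H,f^L$ over signals $\sigma$. Its log-likelihood ratio is $\lambda=\log(f^H/f^L)$. We identify experiments that give $\lambda$ the same distribution in each state. Fully revealing signals, with $\lambda=\pm\infty$, are allowed. Integrals that involve a shift by $\lambda$ run over the signals with finite $\lambda$.

Extend a function $v$ of the belief homogeneously by $V(p,q)=(p+q)\,v(p/(p+q))$, with $V(0,0)=0$. Its expected value after the experiment is

$$Pv(x)=\int V\big(xf^H,(1-x)f^L\big)\,d\sigma .$$

A *problem* is a set of actions. Action $a$ yields an experiment $Q_a$ and an expected stage payoff $\pi(x,a)=x\pi^H(a)+(1-x)\pi^L(a)$. We always assume that **payoffs are bounded**, say by $\bar\pi$. Given a discount factor $\delta\in(0,1)$, the value function is the unique bounded convex solution of

$$v(x)=\sup_a\ \{(1-\delta)\pi(x,a)+\delta\,Q_av(x)\}.\tag{2}$$

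It is Lipschitz. Indeed, the contraction in (2) preserves convexity of $V$ together with the Lipschitz constant $\bar\pi$ in each argument. An action is *optimal* at $x$ if it attains the supremum.

Stage payoffs convey no information beyond the signal. This includes the case where the payoff is the signal, and also allows payoffs to go unobserved. If the total variation distance between $f^H$ and $f^L$ is bounded away from zero, payoffs can always be taken to be observed. For a bounded reward depending only on $a$ and on whether $\lambda>0$ can then be given the means $\pi^H(a)$ and $\pi^L(a)$.

A *learning rule* assigns an experiment $P_x$ to each belief $x\in[0,1]$. A problem *rationalizes* the rule at $\delta$ if its value function is not affine and, at every $x$, some optimal action yields $P_x$. It does so *strictly* if the optimal action is always unique. We exclude affine value functions because information is then worthless: with zero payoffs, everything is optimal.

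The *spread* of a nonempty family $\mathcal P$ of experiments is

$$\kappa(\mathcal P)=\sum_{j\in\mathbb Z}\kappa_j,\qquad \kappa_j=\sup_{P\in\mathcal P}\int_{\{j\le\lambda<j+1\}}\max(f^H,f^L)\,d\sigma .$$

**Examples.** The spread is finite if $\mathcal P$ is finite, or if $|\lambda|$ is uniformly bounded. By Markov's inequality, a uniform bound on the means of $|\lambda|^{1+\varepsilon}$ in both states suffices. This covers Gaussian signals of bounded precision.

A bound on the Kullback-Leibler distances does not suffice. For each $j\ge2$, take the binary experiment in which one signal has chances $1/j$ in $H$ and $e^{-j}/j$ in $L$. Both distances are at most 1, but $\kappa_j\ge1/j$.

## 4 The Analysis with a Fixed Learning Rule

Put $\beta=\delta/(1-\delta)$. Given a rule and a function $v$, define

$$u_x=\frac{v-\delta P_xv}{1-\delta}=v-\beta(P_xv-v).$$

A line *supports* a function at $x$ if it lies weakly below it on $[0,1]$ and touches it at $x$.

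**Lemma 1** *A convex, Lipschitz, nonaffine $v$ is the value function of a rationalization iff there is a uniformly bounded family of lines, with the line for $x$ supporting $u_x$ at $x$. If each line touches only at $x$, there is a strict rationalization with action set $[0,1]$ and optimal policy $a=x$.*

**Proof:** By (2), $\pi(\cdot,a)\le v-\beta(Q_av-v)$, with equality exactly where $a$ is optimal. This gives necessity. Conversely, let action $a\in[0,1]$ yield $P_a$, and let $\pi(\cdot,a)$ be the line for $a$. Then $v$ solves (2), and $a$ is optimal exactly where its line touches $u_a$. □

To apply this, we pass to log odds $\ell(x)=\log[x/(1-x)]$. Up to an affine function, every convex Lipschitz $v$ equals

$$v_\nu(x)=\int\big(x-e^t(1-x)\big)^+\,\nu(dt)\tag{3}$$

for a measure $\nu\ge0$ on $\mathbb R$ with $\int(1+e^t)\,\nu(dt)<\infty$. Namely, $(1+e^t)\,\nu(dt)$ is the image under $\ell$ of the measure $v''$ on $(0,1)$. Substituting $t+\lambda$ for $t$ gives

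$$Pv_\nu(x)=v_{\nu_P}(x)+x\,\nu(\mathbb R)\int_{\{\lambda=\infty\}}f^Hd\sigma,\qquad \nu_P(E)=\int\nu(E+\lambda)f^Hd\sigma .\tag{4}$$

Also $\int(1+e^t)\,d\nu_P\le\int(1+e^t)\,d\nu$. So apart from an affine term, an experiment shifts convexity along the log odds scale.

If $\nu$ has a density $n$, then $\nu_P$ has the density $n_P(t)=\int n(t+\lambda)f^Hd\sigma$. Call $h=(1+e^t)n$ the *curvature* of $v$, and put $h_P=(1+e^t)n_P$. Then

$$v'(y)-v'(x)=\int_{\ell(x)}^{\ell(y)}h\,dt,\qquad h(\ell(x))=x(1-x)v''(x)\ \text{ a.e.}\tag{5}$$

At $t=\ell(x)$, we have

$$h_P(t)=\int w\,h(t+\lambda)\,d\sigma,\qquad w=\frac{f^Hf^L}{xf^H+(1-x)f^L}\le(1-x)f^H+xf^L.\tag{6}$$

The inequality compares a harmonic mean with an arithmetic mean. It implies $\int w\,d\sigma\le1$ and $w\le\max(f^H,f^L)$. Observe that (6) is unchanged if we swap the states and reflect $t$.

**Lemma 2** *Let $h>0$ be integrable. Suppose that for every $x\in[0,1]$,*

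$$\int_I(h-\delta h_{P_x})\,dt>0\tag{7}$$

*for every nondegenerate interval $I$, bounded or not, with $\ell(x)$ as an endpoint. Then any $v$ with curvature $h$ is the value function of a strict rationalization.*

**Proof:** By (4) and (5), the functions $u_x$ are $C^1$ on $[0,1]$, with uniformly bounded values and slopes. By (7), $u_x'(y)-u_x'(x)$ has the strict sign of $y-x$. So the tangent at $x$ supports $u_x$ and touches it nowhere else. Apply Lemma 1. □

The next lemma runs in the other direction. If an experiment can carry the belief into a region where $v$ is convex, then $v$ must also be convex where that experiment is chosen.

**Lemma 3** *Let $\nu$ represent the value function of a problem. If an action with experiment $P$ is optimal at an interior belief with log odds $\ell$, then for all $S\ge0$,*

$$\nu[\ell,\ell+S+1)\ \ge\ \frac\delta2\int\nu[\ell+\lambda,\ \ell+\lambda+S]\,f^Hd\sigma .$$

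**Proof:** Let $x$ and $y$ have log odds $\ell$ and $s=\ell+S+1$. The function $U=v-\delta Pv$ has a supporting line at $x$, whose slope is at least the left derivative $U'(x-)$. Hence

$$U(y)-U(x)-U'(x-)(y-x)\ge0 .$$

For the integrand in (3), the corresponding expression is $0$ if $t<\ell$, and $y(1-e^{t-s})^+$ if $t\ge\ell$. So by (4),

$$\int_{[\ell,s)}(1-e^{t-s})\,\nu(dt)\ \ge\ \delta\int_{[\ell,s)}(1-e^{t-s})\,\nu_P(dt).$$

The weight $1-e^{t-s}$ is at most 1, and exceeds $1/2$ on $[\ell,\ell+S]$. □

**Proposition 1** *Let $\mathcal P$ be a nonempty family of experiments.*

1. *If $\kappa(\mathcal P)<\infty$, then at every $\delta\in(0,1)$, every rule with values in $\mathcal P$ is strictly rationalizable. One strictly convex value function, depending only on $\mathcal P$ and $\delta$, serves for all these rules.*
2. *If $\kappa(\mathcal P)=\infty$, then some rule with values in $\mathcal P$ is rationalizable at no $\delta\in(0,1)$.*

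**Proof of Part 1:** Choose, in order, $\varepsilon>0$ with $\delta(1+\varepsilon)<1$, an integer $M\ge1$ with $\sum_{|j|\ge M}\kappa_j\le\varepsilon/2$, and $\eta>0$ with

$$\delta(e^{\eta M}+\varepsilon e^\eta)<1 .$$

The operator

$$Kg(t)=\frac1\varepsilon\sum_{|j|\ge M}\kappa_j\,g(t+j)$$

has norm at most $1/2$, both in the supremum norm and in $L^1$. Put $g_0(t)=e^{-\eta|t|}$ and $h=\sum_{k\ge0}K^kg_0$. Then $h$ is positive, bounded and integrable, and $Kh\le h$. As a positive combination of translates of $g_0$, it obeys $h(t+s)\le e^{\eta|s|}h(t)$.

Fix $P\in\mathcal P$, and sort the signals in (6) by $j=\lfloor\lambda\rfloor$. Those with $|j|<M$ contribute at most $e^{\eta M}h(t)$ in all, since $\int w\,d\sigma\le1$. Each other $j$ contributes at most $\kappa_je^\eta h(t+j)$, since $w\le\max(f^H,f^L)$. Therefore

$$\delta h_P\le\delta\big(e^{\eta M}h+\varepsilon e^\eta Kh\big)<h\quad\text{everywhere, for every }P\in\mathcal P.\tag{8}$$

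So Lemma 2 applies to every rule.

**Proof of Part 2:** We may assume that $\sum_{j\ge0}\kappa_j=\infty$. Otherwise swap the states, noting that each reflected unit cell is covered by two unit cells.

Cut this series into consecutive finite blocks, each with sum at least 1, and assign infinitely many blocks to each $c\in\mathbb Z$. This partitions the nonnegative integers into sets $Z_c$ with $\sum_{j\in Z_c}\kappa_j=\infty$.

For $j\in Z_c$, choose a point $\ell_j\in[c-j-2,\ c-j-1]$, with all the points distinct. At log odds $\ell_j$, let the rule use an experiment in which the event $j\le\lambda<j+1$ has chance at least $\kappa_j/2$ in state $H$. At all other beliefs, let it use one fixed member of $\mathcal P$.

Suppose that this rule is optimal in some problem, with value function represented by $\nu$. On the event just named, $[\ell_j+\lambda,\ \ell_j+\lambda+3]$ contains $[c,c+1]$. So Lemma 3 with $S=3$ gives

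$$\nu[c-j-2,\ c-j+3)\ \ge\ \tfrac14\,\delta\,\kappa_j\,\nu[c,c+1].$$

Sum over $j\in Z_c$. The left sides total at most $5\nu(\mathbb R)<\infty$, and so $\nu[c,c+1]=0$. As $c$ was arbitrary, the value function is affine. □

**Example: The Rule of §2.** For $\rho<1$, we have $|\lambda|\le\log[(1+\rho)/(1-\rho)]$, and Part 1 applies. Now let $\rho=1$, and suppose that the rule is optimal. From any $\ell<0$, one signal returns the log odds to zero, and it has chance at least $1/2$ in state $H$. Lemma 3 gives

$$\nu[\ell,\ell+S+1)\ge\tfrac14\,\delta\,\nu[0,S].$$

Letting $\ell\to-\infty$, we get $\nu[0,\infty)=0$. The same argument with the states swapped gives $\nu(-\infty,0]=0$. So this rule is never rationalizable, even though its signal probabilities are linear in the belief.

## 5 The Value Function Near the Extremes

We now ask which value functions can accompany a given rule.

**Assumption 1 (Regularity)** *The experiments $P_x$ share a signal space, on which their densities are Lipschitz in $x$ in the $L^1$ norm. There is $M<\infty$ with $|\lambda|\le M$ for all of them. Both $P_0$ and $P_1$ are informative.*

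Using the densities of $P_x$, define

$$\Phi_x(\gamma)=\int(f^H)^\gamma(f^L)^{1-\gamma}\,d\sigma=\int e^{(\gamma-1)\lambda}f^Hd\sigma .$$

This is Lipschitz in $x$, because $p^\gamma q^{1-\gamma}$ is Lipschitz on the cone $e^{-M}q\le p\le e^Mq$. The function $\Phi_0$ is strictly convex and equals 1 at $\gamma=0$ and $\gamma=1$. So it rises without bound on $[1,\infty)$, and a unique $\alpha_0>1$ solves

$$\delta\,\Phi_0(\alpha_0)=1 .$$

Define $\alpha_1$ likewise from $P_1$, with the states swapped. These are the exponents of Anderson and Smith.

**Proposition 2** *Let the rule obey Assumption 1, and fix $\delta\in(0,1)$.*

1. *In every rationalization, there is $c>0$ such that $v$ exceeds its tangent at 0 by at least $cx^{\alpha_0}$ near 0, and its tangent at 1 by at least $c(1-x)^{\alpha_1}$ near 1.*
2. *For all $\gamma_0\in(1,\alpha_0]$ and $\gamma_1\in(1,\alpha_1]$, there is a strict rationalization with $v\in C^2(0,1)$ and, for some $c_0,c_1>0$,*

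$$v''(x)\sim c_0x^{\gamma_0-2}\quad(x\to0),\qquad v''(x)\sim c_1(1-x)^{\gamma_1-2}\quad(x\to1).$$

Part 1 is the Anderson-Smith lower bound, which we prove without their assumptions on payoffs by a standard exponential change of measure. Part 2 is the new converse. Their matching upper bound assumes a quadratic myopic value near the extremes, and Part 2 shows that some such assumption on payoffs is indispensable.

**Proof of Part 1:** Subtract the tangent at 0 from $v$ and from all payoffs. Then $v$ is nonnegative, nondecreasing, $o(x)$ at 0, and positive near 1.

The function $U_x=v-\delta P_xv$ vanishes at 0 and has a supporting line at $x$. Thus $U_x(x)\le(x/y)U_x(y)$ for $0<x<y\le1$. Posteriors from $x$ are at most $e^Mx$, and so for small $x$,

$$U_x(y)\ge-v(e^Mx)/x .$$

Let $x\to0$. The right side vanishes, and $P_xv(y)\to P_0v(y)$ since $V$ is Lipschitz. Hence $v\ge\delta P_0v$.

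At $t=\ell(x)$, put $\Gamma(t)=e^{-\alpha_0t}v(x)/(1-x)$. With the densities of $P_0$, the last inequality reads

$$\Gamma(t)\ge\int\Gamma(t+\lambda)\,\delta e^{\alpha_0\lambda}f^Ld\sigma .$$

Here $\delta e^{\alpha_0\lambda}f^L$ is a probability density, under which $\lambda$ has mean $\delta\Phi_0'(\alpha_0)>0$. Along the random walk with these steps, $\Gamma$ is a nonnegative supermartingale. Choose $t_0$ with $\Gamma>0$ on $[t_0,\infty)$. From any $t<t_0$, the walk almost surely enters $[t_0,t_0+M]$. By optional stopping, $\Gamma(t)\ge\min_{[t_0,t_0+M]}\Gamma>0$. This is the bound at 0, and the bound at 1 is symmetric.

**Proof of Part 2:** We attach two power tails to a long middle region that mimics entropy. Choose $\eta\in(0,1/2]$ so small that both functions

$$\psi_i(s)=e^{(\gamma_i-1)s}(2-e^{\eta s})$$

increase on $(-\infty,M]$. Note that $\psi_i(0)=1$. For $R>M$, to be chosen last, define

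$$n(t)=\begin{cases}\psi_0(t+R)&t\le-R,\\ \min(1,e^{-t})&|t|\le R,\\ e^{-t}\psi_1(R-t)&t\ge R.\end{cases}$$

Then $h=(1+e^t)n$ is positive, continuous and integrable. By (5), $v''$ has the stated asymptotics. It remains to verify (7) for

$$r_x=h-\delta h_{P_x}=(1+e^t)(n-\delta n_{P_x}).$$

Reflecting $h$ interchanges $\psi_0$ and $\psi_1$. So every estimate on the left tail has a counterpart on the right tail.

**Step 1** *On $[-R,R]$ we have $r_x\ge1-\delta$. On either tail, the negative part of $r_x$ has integral at most a constant $D$, independent of $x$ and $R$.*

Since $n(t)\le\min(1,e^{-t})$ everywhere, $n_P$ obeys the same bound for every $P$. This proves the first claim. Next,

$$n(t)\le\psi_0(t+R)\quad\text{for all }t\le M-R.\tag{9}$$

Hence $r_x(t)\ge-2\psi_0(t+R+M)$ on the left tail, and we can take $D=2\max_i\int_{-\infty}^M\psi_i$.

**Step 2** *There is $x_*\in(0,1/2)$, independent of $R$, with the following property. If $x\le x_*$ and $I$ has the endpoint $\ell(x)$, then $r_x$ has positive integral over $I\cap(-\infty,-R]$ whenever this set has positive length.*

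Write $s=t+R\le0$. By (9),

$$n-\delta n_{P_x}\ \ge\ [1-\delta\Phi_x(\gamma_0)]\,\psi_0(s)+\delta\,[\Phi_x(\gamma_0+\eta)-\Phi_x(\gamma_0)]\,e^{(\gamma_0-1+\eta)s}.$$

As $\gamma_0\le\alpha_0$, the first coefficient is at least $-Cx$ for some $C>0$. For small $x$, the second is at least some $c>0$. Neither constant depends on $R$. Since $1\le1+e^t\le2$ on the tail,

$$r_x(t)\ge e^{(\gamma_0-1)s}\,(ce^{\eta s}-4Cx).\tag{10}$$

This is positive if $x=0$. For $0<x\le x_*$, put $s_0=\min(\ell(x)+R,0)$. In the variable $s$, the interval of integration has the endpoint $s_0$. Moreover $x\le e^{s_0}$, so that $x\le\sqrt{x_*}\,e^{\eta s_0}$. The right side of (10) is thus at least a positive multiple of $\chi(s-s_0)$, where

$$\chi(\tau)=e^{(\gamma_0-1)\tau}\big(ce^{\eta\tau}-4C\sqrt{x_*}\big).$$

Choose $x_*$ so small that $4C\sqrt{x_*}<c(\gamma_0-1)/(\gamma_0-1+\eta)$. Then $\chi$ is positive on $[0,\infty)$, changes sign once, and has positive integral over $(-\infty,0]$. So its integral is positive over every nondegenerate interval with the endpoint 0.

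**Step 3** *Condition (7) holds for large $R$.*

Take $x_*$ small enough for both tails, and put $T=-\ell(x_*)>0$. Choose $R>\max\{M,\ T+D/(1-\delta)\}$. Let $I$ have the endpoint $\ell(x)$. We claim that $r_x$ has positive integral over $I\cap(-\infty,0]$ whenever that set has positive length.

If $x\le x_*$, this follows from Steps 1 and 2. If $x>x_*$, then either $I$ misses the left tail, and Step 1 applies, or $I$ contains $[-R,-T]$. That interval contributes more than $D$, which outweighs any loss on the tail. The same reasoning covers $I\cap[0,\infty)$. Lemma 2 completes the proof. □

Taking $\gamma_0=\gamma_1=2$ turns the Anderson-Smith threshold into an exact restriction on the discount factor.

**Corollary** *Under Assumption 1, the rule has a rationalization whose value function has a bounded second derivative iff $\alpha_0,\alpha_1\ge2$. Equivalently,*

$$\delta\int\frac{(f^H)^2}{f^L}\,d\sigma\le1\ \text{ for }P_0,\qquad \delta\int\frac{(f^L)^2}{f^H}\,d\sigma\le1\ \text{ for }P_1 .$$

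The interior experiments play no role in this test, however informative they are and however erratically they move beliefs.

## 6 Applications

We first revisit the bound for complete learning. We then ask what a single rule can reveal about patience, and finally allow more states.

### 6.1 Complete Learning

At an interior fixed point $x^*$ of the optimal belief process, let $x'$ denote the posterior from $x$, and put

$$\frac1{\delta^*}=\lim_{x\to x^*}E\left[\left(\frac{x'-x^*}{x-x^*}\right)^2\right].$$

Under smoothness and strict convexity of the myopic value, Propositions 2 and 4 of Anderson and Smith assert that convexity would explode at $x^*$ if $\delta>\delta^*$, and that such a fixed point is therefore impossible. For the process (1), $x^*=1/2$ and $\delta^*=1/(1+\rho^2)$.

**Proposition 3** *Fix any $\rho,\delta\in(0,1)$. The rule of §2 is strictly rationalized by a problem with action set $[0,1]$ in which:*

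1. *the only signal is the payoff, which takes four values, with chances that are positive and real analytic in the action;*
2. *exactly one action is uninformative;*
3. *the value function and the optimal policy are analytic on $(0,1)$, where the policy has a positive derivative;*
4. *the myopic value $\max_a\pi(x,a)$ is strictly convex, and both it and the myopic policy are analytic near $1/2$.*

The proof is in Appendix A. The example meets their hypotheses at $x^*=1/2$. Yet the fixed point persists, the value function is smooth there, and learning is incomplete with chance $1-|2x_0-1|$. Since the same process arises at every $\delta$, no other formula in the optimal belief process can supply a valid threshold below 1 for it.

Two qualifications matter. First, the payoffs vary with $\delta$, so there is no conflict with results that fix payoffs and let $\delta\to1$, such as those of Easley and Kiefer. Second, Anderson and Smith define their threshold by the dynamically optimal policy, but regard the myopic policy as equivalent because the two agree at $x^*$. At an interior point, the threshold also depends on the slope of the policy. We claim nothing against the version computed from the myopic policy.

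### 6.2 Revealed Impatience

The rules seen so far are rationalizable at every discount factor or at none. This is not a general law.

**Proposition 4** *If a rule is rationalizable at some discount factor, it is rationalizable at all smaller positive ones. For every $\bar\delta\in(0,1)$, there is a rule with finitely many signals that is rationalizable at all $\delta\in(0,\bar\delta)$ and at no $\delta\in(\bar\delta,1)$.*

The proof is in Appendix B. So exact discount factor restrictions do exist in learning, as they do in growth theory. By Proposition 1, they require experiments of infinite spread.

### 6.3 Many States

Now let the state lie in a finite set. An experiment has one density for each state, and a rule is defined on the simplex of beliefs. Restricting a family $\mathcal P$ to two states $i,j$ gives a binary family $\mathcal P_{ij}$.

**Proposition 5** *If every $\mathcal P_{ij}$ has finite spread, then at every $\delta\in(0,1)$, every rule with values in $\mathcal P$ is strictly rationalizable. If some $\mathcal P_{ij}$ has infinite spread, then some rule with values in $\mathcal P$ can be optimal, at any $\delta\in(0,1)$, only if the value function is affine on the edge joining $i$ and $j$.*

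**Proof:** For each pair $i<j$, take $v_{ij}$ from Proposition 1, with homogeneous extension $V_{ij}$. Put $v(y)=\sum_{i<j}V_{ij}(y_i,y_j)$. An experiment acts on each term separately:

$$Pv(y)=\sum_{i<j}\int V_{ij}(y_if^i,y_jf^j)\,d\sigma .$$

Let the actions be the beliefs $x$, with action $x$ yielding $P_x$. By (8), the binary function $(v_{ij}-\delta P_xv_{ij})/(1-\delta)$ is strictly convex. Take its tangent at $x_i/(x_i+x_j)$, or at $1/2$ if $x_i=x_j=0$, and extend it to a linear function of $(y_i,y_j)$. Let $\pi(y,x)$ be the sum of these functions over all pairs.

These payoffs are bounded, and $(1-\delta)\pi(y,x)+\delta P_xv(y)\le v(y)$, with equality at $y=x$. Equality forces $(y_i,y_j)$ to be a multiple of $(x_i,x_j)$ whenever the latter is nonzero. Choosing $i$ with $x_i>0$, we get $y_j=(y_i/x_i)x_j$ for all $j$, and thus $y=x$.

For the second claim, use the rule from Part 2 of Proposition 1 on the edge, and any member of $\mathcal P$ elsewhere. Beliefs that start on the edge stay there. □

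## A Proof of Proposition 3

**Payoffs.** Let $M=\log[(1+\rho)/(1-\rho)]$, and choose a positive integer $k$ with $\delta e^{M/k}<1$. Define $v$, symmetric about $1/2$, by

$$v''(x)=[x(1-x)]^{1/k-1},\qquad v(1/2)=v'(1/2)=0 .$$

Its curvature $h=[x(1-x)]^{1/k}$ is integrable in $t=\ell(x)$ and obeys $|d\log h/dt|\le1/k$. By (6), $h_{P_a}\le e^{M/k}h$. So for some $c>0$, we have $u_a''\ge cv''\ge c$ for all $a$. By Lemma 2, the tangents

$$\pi(y,a)=u_a(a)+u_a'(a)(y-a)$$

strictly rationalize the rule, with value function $v$ and policy $a=x$.

**Analyticity.** These payoffs are analytic in $a\in(0,1)$. Near $z=0$, both $v(z)$ and $v'(z)$ are analytic functions of $z^{1/k}$. Each posterior from the prior $a$ is $a$ times a positive analytic function of $a$. So $\pi^H$ and $\pi^L$ are analytic in $a^{1/k}$ near 0, and symmetrically in $(1-a)^{1/k}$ near 1. Relabel the actions by $b\in[0,1]$, where

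$$a=\frac{b^k}{b^k+(1-b)^k}.$$

The payoffs and signal probabilities are analytic in $b$ on all of $[0,1]$. The optimal policy is the inverse of this map, which proves Part 3.

**Payoffs as signals.** Put $s=\rho(2a-1)$. Since $u_{1/2}=v$ and $v'(1/2)=0$, the difference $\pi^H-\pi^L$ vanishes at the simple zero of $s$. Hence

$$\mu_\pm=\frac{\pi^H+\pi^L}{2}\pm\frac{\pi^H-\pi^L}{2s}$$

are analytic in $b$. A payment with mean $\mu_\pm$ after the report $\pm$ has mean $\pi^\theta$ in state $\theta$.

Choose $B>\max|\mu_\pm|$. After the report $+$, pay $B$ or $-B$ by a lottery with mean $\mu_+$. After the report $-$, pay $2B$ or $-2B$ by a lottery with mean $\mu_-$. The size of the payoff reveals the report, and its sign adds nothing about the state. This proves Parts 1 and 2.

**The myopic problem.** We return to the label $a$. Since $u_a\le v$ and $u_a''\ge c$,

$$\pi(1/2,a)\le-\tfrac c2(a-1/2)^2,\qquad\pi(1/2,1/2)=0 .$$

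So the myopic optimum at belief $1/2$ is unique and nondegenerate. By compactness and the implicit function theorem, the myopic policy and value are analytic nearby.

Suppose that the myopic value were affine on an interval of beliefs. An action $a$ that is myopically optimal at its midpoint would then be so throughout. We cannot have $a=0$. For by (4), every $u_y$ has the same tangent at 0 as $v$ does, and so $\pi(y,y)=u_y(y)>\pi(y,0)$ for $y>0$. Symmetrically, $a\ne1$. Thus $a$ is interior, and

$$\partial_a\pi(y,a)=\dot u_a(a)+\big[\dot u_a'(a)+u_a''(a)\big](y-a)$$

vanishes identically in $y$, where the dot differentiates in the subscript. Now for $y\in(0,1)$,

$$P_av(y)=\tfrac12\sum_\pm V\big(y(1\pm s),\,(1-y)(1\mp s)\big)$$

is even and strictly convex in $s$. So $\dot u_a(a)\ne0$ unless $a=1/2$. At $a=1/2$, we have $\dot u_a\equiv0$, and the bracket equals $v''(1/2)>0$. This contradiction proves Part 4. □

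## B Proof of Proposition 4

Lowering $\beta$ replaces $u_x$ by a convex combination of $u_x$ and $v$. This preserves the condition in Lemma 1, and proves the first claim. Each rule therefore has a cutoff value of $\beta$.

Next, dilute a rule by running each experiment with chance $\varepsilon\in(0,1]$, and giving a null signal otherwise. This replaces $\beta$ by $\varepsilon\beta$ in $u_x$, and so divides the cutoff by $\varepsilon$. It thus suffices to find rules with arbitrarily small positive cutoffs. For each integer $N\ge3$, we build one whose cutoff lies in $[1/(18N),\ 2/(N-2)]$.

**The rule.** A *jump of size $\lambda>0$ with chance $p$* is the experiment whose three signals have the following chances in states $H$ and $L$:

$$(p,\ pe^{-\lambda}),\qquad(1-p,\ 1-p),\qquad(0,\ p-pe^{-\lambda}).$$

Put $L_1=1$ and $L_{k+1}=3N2^kL_k$. Choose $c_1>c_2>\cdots$ so that the intervals $[c_k-L_{k+1},\ c_k+L_{k+1}]$ are disjoint, and

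$$e^{c_k+L_{k+1}}\le2^{-k}/L_k.\tag{11}$$

Define the blocks $J_k=[c_k,\ c_k+L_k]$. For each $k\ge1$, the rule uses two kinds of jumps from points of $J_{k+1}$:

- A *main jump* goes from $c_{k+1}+(2i-1)L_k$ to $c_k$ with chance $2^{-k}$, for $i=1,\dots,N2^k$.
- A *seed jump* goes from $c_{k+1}+2L_k$ to $-k$ with chance $2^{-k}/L_{k+1}$.

All these jumps are upward, since $J_{k+1}$ lies below $c_k\le-L_{k+1}\le-k$. At all other beliefs, the rule is uninformative.

**Claim 1:** *The rule is not rationalizable if $\delta\ge2/N$.*

Suppose that it is, with $\nu\ne0$. Take $k$ with $\nu[-k,k]>0$. Lemma 3, applied to the seed jump with $S=2k$, gives $\nu(J_{k+1})>0$. Now for any $k$, apply it to the main jumps with $S=L_k$. The intervals on its left side are disjoint subsets of $J_{k+1}$. Summing,

$$\nu(J_{k+1})\ge N2^k\cdot\frac\delta2\cdot2^{-k}\,\nu(J_k)\ge\nu(J_k).$$

So the masses of the disjoint blocks are nondecreasing and eventually positive. This contradicts $\nu(\mathbb R)<\infty$.

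**Claim 2:** *The rule is rationalizable if $\beta<1/(18N)$.*

Let $E_k$ be the rightmost unit interval of $J_k$, and put

$$h(t)=e^{-|t|}+\sum_{k\ge1}2^{-k}\big(\mathbf 1_{J_k}(t)/L_k+\mathbf 1_{E_k}(t)\big).$$

Then $0<h\le2$ and $\int h=4$. Condition (7) is immediate where the rule is uninformative. For a jump, (6) gives $h_P(t)\le h(t)+p\,h(t+\lambda)$. So it suffices to show that

$$\int_Ih\ \ge\ \frac p{18N}\int_{I+\lambda}h\tag{12}$$

for every interval $I$, of length $S\in(0,\infty]$, with an endpoint at the origin of the jump.

For a seed jump, $\int_Ih\ge p\min(S,1)/2$ and $\int_{I+\lambda}h\le4\min(S,1)$. This gives (12).

For a main jump, first suppose that $I$ extends to the right with $S>L_{k+1}$. Then $I$ contains $E_{k+1}$, so $\int_Ih\ge p/2$, and (12) follows from $\int h=4$.

In all other cases, put $\omega=2^{-k}\min(S/L_k,1)$. The origin is at least $L_k$ from both ends of $J_{k+1}$. Hence

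$$\int_Ih\ge2^{-k-1}\,\frac{\min(S,L_k)}{L_{k+1}}=\frac{p\,\omega}{6N}.$$

It remains to check that $\int_{I+\lambda}h\le3\omega$. This interval has the endpoint $c_k$, and by (11), the term $e^{-|t|}$ contributes at most $\omega$. If the interval extends to the right, it meets only the block $J_k$, whose two terms contribute at most $\omega$ each. If it extends to the left, it can pick up only the later blocks. These have total mass $2\cdot2^{-k}$, and are reached only if $S>L_k$, when $\omega=2^{-k}$. So (12) holds, and Lemma 2 applies. □
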